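\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{What Does It Cost to Remove the Luck?\\ Optimal Correction of the Winner's Curse in Leaderboards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leaderboard built from $N$ tasks can overstate the score of its winner by order $N^{-1/2}$. Xu, Thomadsen, Zhang, and Zhang recently proved that an $m$-out-of-$N$ bootstrap lowers this bias to $o(N^{-1/2})$ at every rank, provided the models form exact tiers with fixed gaps. We remove the tier assumption and determine how much further the bias can be lowered. Our correction drops some tasks, counts equally many other tasks twice, scores the selected model on the dropped tasks, and extrapolates to zero such swaps. For a fixed number of models and any $1\le L\le N^{1/3}$, it attains bias at most $e^{-L}N^{-1/2}$ and mean squared error $O(\sqrt L/N)$, uniformly over all distributions of bounded scores. We prove a matching lower bound for every estimator. Thus bias $N^{-A}$, for any fixed $A>1/2$, costs a factor of exactly order $\sqrt{\log N}$ in mean squared error. Without a restriction on that error, the smallest worst-case bias is $e^{-\Theta(N)}$. The lower bound also shows that the $m$-out-of-$N$ correction has worst-case bias of order $N^{-1/2}$ for every choice of $m$.
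\end{abstract}

\section{Introduction}\label{sec:intro}

A leaderboard for large language models uses one set of tasks both to order the models and to report how good they are. The model that finishes first has usually benefited from the particular tasks drawn, so its score is too high on average. Similar distortions occur at the other positions. \citet{xu2026} name this effect \emph{rank-induced bias} and estimate that it exceeds one percentage point at the top of half of the benchmarks they audit.

Their main theorem (Theorem~2.3) shows that an $m$-out-of-$N$ bootstrap leaves a residual bias of $o(N^{-1/2})$ at each position. It assumes that any two models either have equal means or are separated by a gap that stays fixed as $N$ grows. This excludes gaps comparable to the sampling noise, and the authors point out that the correction may be too large or too small there. The theorem also gives no rate for the residual. We ask how small the bias can be made for \emph{all} task distributions at once, and how much accuracy must be given up in return.

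Earlier work rules out a perfect correction. The mean of the selected model has no exactly unbiased estimator, either for normal scores \citep{putter1968,stallard2008} or for bounded scores \citep{shah2026}. When no unbiased estimator exists, driving the bias to zero typically forces the variance to diverge \citep{doss1989}, but this principle gives no rate. \citet{shah2026} determine the cost of unbiased evaluation for a different target, the winner chosen from $N-1$ observations. With Gaussian scores, its optimal mean squared error is of order $N^{-1/2}$ and is attained by leave-one-out evaluation. For the model actually chosen from all $N$ tasks, leave-one-out evaluation still has bias of order $1/N$ in simple examples (Appendix~\ref{app:toy}). We know of no earlier matching bounds on the trade-off between bias and mean squared error for this target. Appendix~\ref{app:related} discusses further work and the origins of our tools.

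Table~\ref{tab:rates} summarizes our answer. It rests on a resampling scheme that frees tasks for evaluation while keeping the total task count at $N$: each dropped task is replaced by a second copy of another task. Although ranking is discontinuous, the expected quality of the selected model turns out to be extremely close to a low-degree polynomial in the number of swaps. This holds for discrete scores, singular covariances, and arbitrary gaps.

\begin{table}[t]
\centering\small
\caption{A small increase in mean squared error buys a large reduction in worst-case bias.}\label{tab:rates}
\begin{tabular}{@{}lcc@{}}
\toprule
Adjusted score & Worst-case bias & Worst-case mean squared error\\
\midrule
$m$-out-of-$N$ bootstrap, any $m$ & $\Theta(N^{-1/2})$ & $O(1/N)$\\
Leave-one-out evaluation & $\Omega(1/N)$ & $\Omega(N^{-1/2})$\\
Swap correction, any fixed $A>1/2$ & $\le N^{-A}$ & $\Theta(\sqrt{\log N}/N)$, optimal\\
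Swap correction, $1\le L\le N^{1/3}$ & $\le e^{-L}N^{-1/2}$ & $\Theta(\sqrt L/N)$, optimal\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.} We keep the sampling model and the target of \citet{xu2026} and prove the following.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Correction without tiers.} At every position, the swap correction of order $r$ has bias $O(e^{-cr}N^{-1/2})$ and mean absolute error $O(N^{-1/2})$. The bounds hold in finite samples and uniformly over task distributions (Theorem~\ref{thm:upper}).
\item \textbf{The optimal trade-off.} For $1\le L\le N^{1/3}$, the least mean squared error compatible with bias $e^{-L}N^{-1/2}$ has order $\sqrt L/N$. The least bias attainable at any cost is $e^{-\Theta(N)}$ (Theorem~\ref{thm:price}).
\item \textbf{Consequences for the bootstrap.} No choice of $m$ makes the bootstrap guarantee uniform. Changing the bootstrap score on an event of vanishing probability, however, gives it all the guarantees of the swap correction (Proposition~\ref{prop:boot}).
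\end{itemize}

\section{Model, Swap Resampling, and Theory}\label{sec:model}

There are $J\ge2$ models and $N$ tasks. The vectors $Y_1,\dots,Y_N\in[0,1]^J$ record the scores of all models on each task. They are i.i.d.\ with an arbitrary law $P$, mean $\tau$, and covariance $\Sigma$. For $x\in\R^J$, let $\pi_x(k)$ be the index at position $k$ when $x$ is sorted in decreasing order. Ties follow a fixed priority order, and we label the models so that the smaller index wins. With $S=\sum_iY_i$ and $\hat\tau=S/N$, the leaderboard is $\hat\pi=\pi_S$.

Fix any position $k$. An \emph{adjusted score} is a possibly randomized integrable statistic $T$, meant to estimate the true mean $\tau_{\hat\pi(k)}$ of the model shown at that position. We assess it by
\[
\Bias(T)=\sup_P\bigl|\E[T-\tau_{\hat\pi(k)}]\bigr|,\qquad
\MSE(T)=\sup_P\E\bigl[(T-\tau_{\hat\pi(k)})^2\bigr],
\]
where $P$ ranges over all laws on $[0,1]^J$. Positive constants $c,C$ depend only on $J$ and may change between occurrences. The constants $c_0,C_0$ are absolute. Proofs are in Appendix~\ref{app:proofs}.

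\subsection{The swap correction and its components}\label{sec:method}

Let $r$ be an integer with $1\le r\le\sqrt N/6$, and put
\[
j_1=\lfloor N/9\rfloor,\qquad j_0=\lfloor j_1/(4r^2)\rfloor=\lfloor N/(36r^2)\rfloor\ge N/(72r^2).
\]

\paragraph{Swap resamples.}
To perform $j$ swaps, draw two disjoint sets $D,D'$ of $j$ tasks each, uniformly from a pool. For now the pool contains all tasks. Drop the tasks in $D$, count those in $D'$ twice, and rank again. Then evaluate the model at position $k$ on the dropped tasks:
\begin{equation}\label{eq:draw}
S^*=S-\sum_{i\in D}Y_i+\sum_{i\in D'}Y_i,\qquad
\bar Y^D=\frac1j\sum_{i\in D}Y_i,\qquad X_j=\bar Y^D_{\pi_{S^*}(k)}.
\end{equation}
The vector $\bar Y^D$ is independent of $S^*$, so $X_j$ is unbiased for $\theta_j:=\E\tau_{\pi_{S^*}(k)}$ whenever $j\ge1$. The quantity we need is $\theta_0=\E\tau_{\hat\pi(k)}$.

\paragraph{Extrapolation.}
Choose weights $\alpha_{j_0},\dots,\alpha_{j_1}$ such that
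\begin{equation}\label{eq:weights}
\sum_j|\alpha_j|\le2,\qquad \sum_j\alpha_jp(j)=p(0)\quad\text{for all polynomials $p$ of degree at most $r$.}
\end{equation}
They exist by Lemma~\ref{lem:weights}. A linear program depending only on $N$ and $r$ finds such weights with at most $r+1$ nonzero entries. For each $j$ with nonzero weight, take $B$ draws $X_j^{(1)},\dots,X_j^{(B)}$, independent given the data, and set
\begin{equation}\label{eq:T}
T_r=\sum_j\alpha_j\,\frac1B\sum_{b=1}^BX_j^{(b)}.
\end{equation}

\paragraph{Filter.}
To reach the optimal mean squared error, we add a term of nearly zero mean to each draw. Let $n_0=\lfloor N/4\rfloor$, call the first $2n_0$ tasks the \emph{pilot}, and define
\[
\Gamma=\frac1{2n_0}\sum_{i=1}^{n_0}(Y_{2i-1}-Y_{2i})(Y_{2i-1}-Y_{2i})^\top,\qquad Q=(N\Gamma/r)^{1/2}.
\]
The pool now consists of the other tasks. The pilot tasks still enter $S^*$, so $\theta_j$ is unchanged. Fix a real even Schwartz function $K$ on $\R^J$ whose transform $\hat K(t)=\int e^{\ii\langle t,y\rangle}K(y)\,dy$ satisfies
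\[
0\le\hat K\le1,\qquad \hat K(t)=1\ \text{ if }\|t\|^2\le\tfrac1{4J},\qquad \hat K(t)=0\ \text{ if }\|t\|^2\ge\tfrac1J.
\]
Here $\|\cdot\|$ is the Euclidean norm. Draw $U,V$ independently from the density $|K|/\|K\|_1$, and put
\begin{equation}\label{eq:filter}
\tilde X_j=X_j+\|K\|_1^2\,\sgn\bigl(K(U)K(V)\bigr)\Bigl(\bar Y^D_{\pi_{S^*+U+QV}(k)}-\bar Y^D_{\pi_{S^*+U}(k)}\Bigr).
\end{equation}
The filtered score $\tilde T_r$ is \eqref{eq:T} with $\tilde X_j$ in place of $X_j$.

\subsection{Theoretical guarantees}\label{sec:theory}

Our first result replaces the pointwise residual $o(N^{-1/2})$ by a uniform bound that decays exponentially in $r$.

\begin{theorem}[Uniform score adjustment]\label{thm:upper}
Let $1\le r\le\sqrt N/6$ and $B\ge r^2$. At every position $k$, both $T=T_r$ and $T=\tilde T_r$ satisfy
\begin{equation}\label{eq:main}
\Bias(T)\le\frac{Ce^{-cr}}{\sqrt N},\qquad \sup_P\E|T-\tau_{\hat\pi(k)}|\le\frac C{\sqrt N}.
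\end{equation}
The filtered score also satisfies
\begin{equation}\label{eq:mse}
\MSE(\tilde T_r)\le C\Bigl(\frac{\sqrt r}N+\frac{r^2}{N^{3/2}}\Bigr).
\end{equation}
With $\Lambda_N=(C_0N\log N)^{J-1}$, the unfiltered score satisfies, for every $B\ge1$,
\begin{equation}\label{eq:explicit}
\Bias(T_r)\le2^{1-r}\Lambda_N,\qquad \MSE(T_r)\le C_0\,\frac{r^2+\log J}N.
\end{equation}
\end{theorem}

Any sequence $r\to\infty$ gives residual bias $o(N^{-1/2})$ with no condition on the gaps. Taking $r$ to be a large multiple of $\log N$ gives bias $N^{-A}$ from $O(\log^3N)$ rerankings. The bounds \eqref{eq:explicit} allow the model pool to grow. If $J\log N\ll r\ll\sqrt N$, the bias falls faster than every power of $N$ and the mean squared error tends to zero.

The bias bound comes from a property of a single swap. If $\varphi$ is the characteristic function of $P$, a swap replaces a factor $\varphi(t)^2$ in the characteristic function of the total by $\varphi(2t)$. We always have $|\varphi(2t)-\varphi(t)^2|\le1-|\varphi(t)|^2$. A swap therefore matters only at frequencies that the other tasks damp, which makes high-order differences of $j\mapsto\theta_j$ very small. The filter removes damped frequencies, which add variance while contributing almost nothing to the mean.

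The next theorem shows that the resulting trade-off cannot be improved.

\begin{theorem}[Optimal cost of bias reduction]\label{thm:price}
Fix $J\ge2$ and a position $k$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $N\ge N_0(J)$ and $1\le L\le N^{1/3}$,
\[
c_0\frac{\sqrt L}N\le\inf\Bigl\{\MSE(T):\ \Bias(T)\le\frac{e^{-L}}{\sqrt N}\Bigr\}\le C\frac{\sqrt L}N.
\]
The upper bound is attained by $\tilde T_r$ with $r$ of order $L$. The lower bound holds for all $N\ge16$ and $1\le L\le N$.
\item For $N\ge36$,
\[
c_0\,2^{-N}N^{-1/2}\le\inf_T\Bias(T)\le2^{-\lfloor N/9\rfloor}\Lambda_N.
\]
In particular, $\inf_T\Bias(T)=e^{-\Theta(N)}$.
\end{enumerate}
Both lower bounds remain valid when $P$ is restricted to pass/fail scores.
\end{theorem}

Finally, we return to the correction of \citet{xu2026}. It reports $T^{\rm boot}=\hat\tau_{\hat\pi(k)}-\hat b_N(k)$. The adjustment $\hat b_N(k)$ is an average of $\sqrt{m/N}\,(\hat\tau^*-\hat\tau)_{\pi_{\hat\tau^*}(k)}$ over bootstrap means $\hat\tau^*$ of $m$ tasks.

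\begin{proposition}[Limits and repair of the bootstrap]\label{prop:boot}
For every $m$ and every number of bootstrap resamples, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $N\ge N_0(J)$, then $c/\sqrt N\le\Bias(T^{\rm boot})\le C/\sqrt N$.
\item For $1\le r\le\sqrt N/6$, there is an adjusted score $T^\dagger$ that obeys the bounds \eqref{eq:main} and \eqref{eq:mse} and has $\sup_P\Pr(T^\dagger\ne T^{\rm boot})\le C/\sqrt r$.
\end{enumerate}
\end{proposition}

Under exact tiers, Theorem~2.3 of \citet{xu2026} also states that $\sqrt N\hat b_N(k)$ converges in probability to the first-order bias constant. By part~(b), the adjustment made by $T^\dagger$ inherits this limit when $r\to\infty$. A single score thus retains both of their conclusions and has the uniform guarantees above.

\section{Conclusion}\label{sec:conclusion}

Rank-induced bias can be made negligible without knowing which models are tied. Swap resampling achieves this for every distribution of bounded scores, and shrinking the worst-case bias by a factor $e^{-L}$ multiplies the optimal mean squared error by order $\sqrt L$. This exchange is most attractive when adjusted scores are averaged over many independent leaderboards, since averaging reduces variance and leaves a common bias in place.

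\paragraph{Scope and Limitations.}
Our results are theoretical. The constants depend on $J$ and are too conservative to give numerical guarantees for hundreds of models on a few hundred tasks. We have not determined the optimal mean squared error for $L$ much larger than $N^{1/3}$. As in \citet{xu2026}, tasks are independent, and bias is averaged over the identity of the selected model. Unbiasedness conditional on that identity, and estimation of the $k$th largest population mean, are different problems.

\clearpage
\appendix

\noindent\textbf{Guide to the appendices.}
Appendix~\ref{app:toy} uses two competing models to explain why dropped tasks are replaced. The same example later yields the lower bounds. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:related} covers additional literature.

\section{A Two-Model Example}\label{app:toy}

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent signs with mean $u\in[-1,1]$, and put $k'=\min\{k,J-1\}$. On task $i$, models $k'$ and $k'+1$ score $(1+\varepsilon_i)/2$ and $(1-\varepsilon_i)/2$. Models with smaller indices always score 1, and those with larger indices always score 0. By the tie rule, the two competing models always fill positions $k'$ and $k'+1$. Write $Z_n=\varepsilon_1+\dots+\varepsilon_n$, and let $s_n=1$ if $Z_n\ge0$ and $s_n=-1$ otherwise. Then
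\begin{equation}\label{eq:toy}
\tau_{\hat\pi(k)}=\tfrac12(1\pm us_N),
\end{equation}
with the plus sign when $k=k'$. Put $g_n(u)=\E_us_n$.

Leave-one-out evaluation ranks on $N-1$ tasks, scores position $k$ on the remaining task, and averages over that task. Its mean is $\frac12(1\pm ug_{N-1}(u))$. Conditioning on $Z_{N-1}$ gives
\[
g_N(u)-g_{N-1}(u)=\begin{cases}(1+u)\Pr(Z_{N-1}=-1),&N\text{ even},\\ -(1-u)\Pr(Z_{N-1}=0),&N\text{ odd}.\end{cases}
\]
At $u=N^{-1/2}$ these probabilities have order $N^{-1/2}$ by Stirling's formula, so the bias has order $1/N$. Its sign alternates with $N$, which obstructs polynomial extrapolation in the sample size. At $u=0$ the estimate misses its target by $1/2$ whenever $Z_N\in\{-1,0\}$, so its mean squared error is $\Omega(N^{-1/2})$.

A swap preserves the parity of $Z_N$. The characteristic function of $\varepsilon_i$ is $\varphi(t)=\cos t+\ii u\sin t$. With $x=(1-u^2)\sin^2t$, we have $\varphi(2t)-\varphi(t)^2=-x$ and $|\varphi(t)|^2=1-x$. The $s$th difference, in the number of swaps, of the characteristic function of the total therefore has modulus $x^s(1-x)^{N/2-s}\le(2s/N)^s$. Lemma~\ref{lem:diff} establishes decay of this kind for the ranking itself and for every $P$.

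\section{Proofs}\label{app:proofs}

We first bound the extrapolation error, then the effect of the filter on the mean, and then the moments of the adjusted scores. The lower bounds come last.

For $x\in\R^J$ write $x_{ab}=x_a-x_b$, and let $\sigma_{ab}^2=\Var(Y_{1,ab})\le1$. Let $\tau_{(k)}$ be the $k$th largest coordinate of $\tau$, let $\mathbf e_a$ be the $a$th unit vector, and set
\[
h(x)=\mathbf e_{\pi_x(k)},\qquad f(x)=\langle\tau,h(x)\rangle-\tau_{(k)}.
\]
Expectation given the data is $\E_*$. If $P_2$ is the law of $2Y_1$, then after $j$ swaps $S^*$ has law
\[
\mu_j=P_2^{*j}*P^{*(N-2j)},\qquad 0\le j\le j_1,
\]
with mean $N\tau$ and covariance $(N+2j)\Sigma\preceq2N\Sigma$.

We use three classical facts about a polynomial $p$ of degree $d\ge1$, with $\|p\|=\max_{[-1,1]}|p|$ \citep{devore1993}. Markov's inequality states that $\|p'\|\le d^2\|p\|$. Chebyshev's theorem states that $\|p\|\ge2^{1-d}$ if $p$ is monic. Bernstein's growth inequality gives, for complex $z$,
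\begin{equation}\label{eq:bernstein}
|p(z)|\le\bigl(|z|+\sqrt{1+|z|^2}\bigr)^d\|p\|\le e^{d|z|}\|p\|.
\end{equation}

\subsection{Weights, orderings, and near ties}

\begin{lemma}[Extrapolation weights]\label{lem:weights}
Weights satisfying \eqref{eq:weights} exist.
\end{lemma}
\begin{proof}
Let $p$ have degree at most $r$ and let $M=\max_{[0,j_1]}|p|$. Each point of $[0,j_1]$ is within distance $j_0$ of the grid $\{j_0,\dots,j_1\}$. Markov's inequality gives $|p'|\le2r^2M/j_1\le M/(2j_0)$ on $[0,j_1]$. Hence $|p(0)|\le M\le2\max_{j_0\le j\le j_1}|p(j)|$. The map $(p(j))_j\mapsto p(0)$ is thus a well-defined linear functional of norm at most 2 on a subspace of $\ell^\infty$. Its Hahn--Banach extension supplies the weights.
\end{proof}

\begin{lemma}[Perturbed orderings]\label{lem:order}
For all $x,y,v\in\R^J$,
\begin{align}
|f(x)|&\le2\|x-N\tau\|_\infty/N,\label{eq:f}\\
|\langle v,h(x)-h(y)\rangle|&\le\sum_{a<b}|v_{ab}|\,\one\{|x_{ab}|\le2\|x-y\|_\infty\}.\label{eq:flip}
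\end{align}
\end{lemma}
\begin{proof}
The first bound is the ordering fact of \citet{xu2026}: both $N\tau_{\pi_x(k)}$ and $N\tau_{(k)}$ lie within $\|x-N\tau\|_\infty$ of the $k$th largest coordinate of $x$.

Call a pair \emph{reversed} if $x$ and $y$ order it differently. Such a pair has $x_{ab}y_{ab}\le0$, so $|x_{ab}|\le2\|x-y\|_\infty$. It suffices to bound the left side of \eqref{eq:flip} by the sum of $|v_{ab}|$ over reversed pairs. Let $a=\pi_x(k)$ and $b=\pi_y(k)$. The claim is clear if $a=b$ or if $\{a,b\}$ is reversed. Otherwise, exchanging $x$ and $y$ if necessary, $a$ precedes $b$ in both orders. The $k-1$ predecessors of $b$ under $y$ include $a$, whereas the $k-1$ predecessors of $a$ under $x$ do not. So some $l$ belongs to the second set and not to the first. The three models appear as $l,a,b$ under $x$ and as $a,b,l$ under $y$. Both $\{a,l\}$ and $\{b,l\}$ are reversed, and $|v_{ab}|\le|v_{al}|+|v_{bl}|$.
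\end{proof}

\begin{lemma}[Probability of a near tie]\label{lem:ball}
For $0\le j\le j_1$, $z\in\R$, and $\delta\ge0$,
\[
\sigma_{ab}\Pr(|S^*_{ab}+z|\le\delta)\le C(1+\delta)/\sqrt N.
\]
For the filtered scheme the bound also holds conditionally on the pilot.
\end{lemma}
\begin{proof}
Assume $\sigma_{ab}>0$. At least $N/2-2N/9\ge N/4$ pool tasks enter $S^*$ exactly once. Condition on $D,D'$ and on all other tasks, and apply the Berry--Esseen theorem to their sum, using $\E|Y_{1,ab}-\tau_{ab}|^3\le2\sigma_{ab}^2$.
\end{proof}

\subsection{Extrapolation to zero swaps}

For bounded measurable $F$ on $\R^J$, write $F[j]=\int F\,d\mu_j$, and let $\Delta$ be the forward difference in $j$.

\begin{lemma}[High-order differences]\label{lem:diff}
Suppose that either
\begin{enumerate}[label=(\roman*),nosep]
\item $F(x)=\int e^{\ii\langle t,x\rangle}\omega(dt)$ for a complex measure $\omega$ of total variation at most $\Lambda$, or
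\item $F(x)=\tau_{\pi_x(k)}$ and $\Lambda=\Lambda_N$.
\end{enumerate}
Then, for $1\le s\le j_1$,
\begin{equation}\label{eq:diff}
|\Delta^sF[0]|\le\Lambda\,4^s\Big/\binom{N-s}s.
\end{equation}
Consequently,
\begin{equation}\label{eq:extrap}
\Bigl|\sum_j\alpha_jF[j]-F[0]\Bigr|\le2^{1-r}\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
\emph{1. Symmetrization.}
By the binomial theorem, $\Delta^sF[0]$ is the integral of $F$ against $(P_2-P*P)^{*s}*P^{*(N-2s)}$. For independent $Y,Y'\sim P$,
\[
P_2-P*P=\E\bigl[\tfrac12(\delta_Y-\delta_{Y'})^{*2}\bigr],\qquad P=\E\bigl[\tfrac12(\delta_Y+\delta_{Y'})\bigr].
\]
Take $n=N-s$ independent pairs $(Y_i,Y_i')$, one for each factor. Any $s$ of them may serve for the factors $P_2-P*P$. Hence $\Delta^sF[0]=\E\int F\,d\zeta$, where
\[
\zeta=\binom ns^{-1}\sum_{|A|=s}\ \prod_{i\in A}\tfrac12(\delta_{Y_i}-\delta_{Y_i'})^{*2}\prod_{i\notin A}\tfrac12(\delta_{Y_i}+\delta_{Y_i'}).
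\]
The sum is over subsets of $\{1,\dots,n\}$, and all products are convolutions.

Fix the pairs. For $w=(w_i,w_i')_{i\le n}$ in $\mathcal W=\{0,1,2\}^{2n}$, put $G(w)=F(\sum_iw_iY_i+w_i'Y_i')$. Expanding $\zeta$ shows that $\int F\,d\zeta=\mathcal D(G)$ for a linear functional $\mathcal D$ that does not depend on the pairs.

\smallskip\noindent\emph{2. Characters.}
Suppose $G$ is a character, that is, $G(w)=\prod_iz_i^{w_i}(z_i')^{w_i'}$ with $|z_i|=|z_i'|=1$. Let $p_i=1-|z_i+z_i'|/2\in[0,1]$. Then $\frac12|z_i-z_i'|^2=2(1-(1-p_i)^2)\le4p_i$, so
\begin{equation}\label{eq:char}
|\mathcal D(G)|\le\frac{4^s}{\binom ns}\sum_{|A|=s}\prod_{i\in A}p_i\prod_{i\notin A}(1-p_i)\le\frac{4^s}{\binom ns}.
\end{equation}
The last sum is the probability of exactly $s$ successes in independent trials.

For general $G$, let $\|G\|_{\rm F}$ be the infimum of the total variations of complex measures on characters whose integral equals $G$ on $\mathcal W$. This norm is submultiplicative, since a product of characters is a character. By \eqref{eq:char}, it is enough to prove $\|G\|_{\rm F}\le\Lambda$. In case (i) this is immediate.

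\smallskip\noindent\emph{3. The ranking function.}
Put $q=2n$ and let $d\in\R^q$. Consider the polyhedron of $x\in\R^q$ such that, for every $w\in\mathcal W$, the value $\langle w,x\rangle$ is at least $1$, equal to $0$, or at most $-1$ according as $\langle w,d\rangle$ is positive, zero, or negative. It contains a multiple of $d$. It contains no line, because $\mathcal W$ includes the unit vectors. It therefore has a vertex, which solves a nonsingular system with coefficients in $\{0,1,2\}$ and right side in $\{0,\pm1\}^q$.

Multiply this vertex by the absolute determinant of the system. By Cramer's rule, we obtain an integer vector $d'$ with entries at most $q!\,2^q\le(2q)^q$ in absolute value, and $\langle w,d'\rangle$ has the same sign as $\langle w,d\rangle$ on $\mathcal W$. With $M=(2q)^{q+1}$,
\[
\one\{\langle w,d\rangle>0\}=\frac1{2\pi}\int_{-\pi}^\pi\Bigl(\sum_{l=1}^Me^{-\ii tl}\Bigr)e^{\ii t\langle w,d'\rangle}\,dt\qquad(w\in\mathcal W).
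\]
The inner sum has modulus at most $\min\{M,\pi/|t|\}$. So this indicator has norm at most $1+\log M=O(N\log N)$, and its complement has norm at most $2+\log M$.

As a function of $w$, the event that one model precedes another is such an indicator or its complement. The indicator that model $a$ is at position $k$ is a sum of $\binom{J-1}{k-1}$ products of $J-1$ comparisons. Since $0\le\tau_a\le1$ and $J\binom{J-1}{k-1}\le4^{J-1}$, we get $\|G\|_{\rm F}\le\Lambda_N$ in case (ii). This proves \eqref{eq:diff}.

\smallskip\noindent\emph{4. Extrapolation.}
Newton's formula gives $F[j]=\sum_{s=0}^{j_1}\binom js\Delta^sF[0]$ for $0\le j\le j_1$. By \eqref{eq:weights}, the weights preserve the term $s=0$ and annihilate the terms $1\le s\le r$. For the other terms,
\[
\binom js\Big/\binom{N-s}s\le\Bigl(\frac{j_1}{N-s}\Bigr)^s\le8^{-s}.
\]
The error is thus at most $2\Lambda\sum_{s>r}2^{-s}$.
\end{proof}

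The factor $\Lambda_N$ is harmless when $r$ is a large multiple of $\log N$. The next lemma removes it for all $r$.

\begin{lemma}[Extrapolation error]\label{lem:bias}
We have $|\sum_j\alpha_j\theta_j-\theta_0|\le Ce^{-cr}/\sqrt N$.
\end{lemma}
\begin{proof}
Let $H=2^{r/(2J+2)}$. If $H>\sqrt N$, case (ii) of Lemma~\ref{lem:diff} suffices, because $\sqrt N\,2^{1-r}\Lambda_N\le CN^JH^{-2J-2}\le CH^{-2}$.

Suppose $H\le\sqrt N$. Put $F(y)=\sqrt Nf(N\tau+\sqrt Ny)$ and $W=(S^*-N\tau)/\sqrt N$. Then $\E F(W)=\sqrt N(\theta_j-\tau_{(k)})$, and $|F(y)|\le2\|y\|$ by \eqref{eq:f}. Fix a smooth probability density $\chi$ supported in the unit ball, and define
\[
F_H(y)=\int F(y+v/H)\,\one\{\|y+v/H\|\le H\}\,\chi(v)\,dv.
\]
The truncated function has $L^1$ norm at most $CH^{J+1}$, and the Fourier transform of the rescaled density has $L^1$ norm at most $CH^J$. By Fourier inversion, case (i) of Lemma~\ref{lem:diff} applies to $x\mapsto F_H((x-N\tau)/\sqrt N)$ with $\Lambda=CH^{2J+1}$. Its extrapolation error is at most $C/H$.

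It remains to compare $F_H(W)$ with $F(W)$ for $0\le j\le j_1$. Fix $\|v\|\le1$. The truncation costs at most $2\E\|W+v/H\|^2/H\le C/H$. For the shift, let $\mathcal A_{ab}=\{|S^*_{ab}|\le2\sqrt N/H\}$. On this event $\sqrt N|\tau_{ab}|\le|W_{ab}|+2/H$. Using \eqref{eq:flip}, Cauchy--Schwarz, and Lemma~\ref{lem:ball} in turn,
\[
\E|F(W+v/H)-F(W)|\le\sum_{a<b}\sqrt N|\tau_{ab}|\Pr(\mathcal A_{ab})
\le\sum_{a<b}\Bigl(\frac2H+\sqrt{2\sigma_{ab}^2\Pr(\mathcal A_{ab})}\Bigr)\le\frac C{\sqrt H}.
\]
Since $\sum_j|\alpha_j|\le2$ and $\sum_j\alpha_j=1$, we conclude that $\sqrt N|\sum_j\alpha_j\theta_j-\theta_0|\le CH^{-1/2}$.
\end{proof}

\subsection{Mean of the filtered draw}

Let $\rho(dy)=K(y)\,dy$, and let $\eta$ be the image of $\rho$ under $y\mapsto Qy$. Both have total mass 1. Averaging \eqref{eq:filter} over $U,V$ gives $\int\langle\bar Y^D,h(S^*+z)\rangle\,\kappa(dz)$, where
\[
\kappa=\delta_0-\rho+\rho*\eta.
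\]
This signed measure depends only on the pilot. Since $\|Q\|\le C\sqrt N$ in operator norm,
\begin{equation}\label{eq:kappa}
\kappa(\R^J)=1,\qquad|\kappa|(\R^J)\le C,\qquad\int\|z\|\,|\kappa|(dz)\le C\sqrt N.
\end{equation}

\begin{lemma}[The filter nearly preserves the mean]\label{lem:filter}
For $1\le j\le j_1$, $|\E\tilde X_j-\theta_j|\le Ce^{-cr}/\sqrt N$.
\end{lemma}
\begin{proof}
Write $S^*=N\tau+x_0+Z$, where $x_0$ and $Z$ are the centered contributions of the pilot and the pool. They are independent. Given the pilot, let $\nu=\mathrm{law}(Z)*\rho*(\eta-\delta_0)$. Because $\bar Y^D$ is independent of $S^*$ and the pilot jointly,
\begin{equation}\label{eq:nu}
|\E\tilde X_j-\theta_j|=\Bigl|\E\int f(N\tau+x_0+x)\,\nu(dx)\Bigr|\le\frac2N\,\E\int(\|x_0\|+\|x\|)\,|\nu|(dx).
\end{equation}

\noindent\emph{1. The pilot covariance.}
Let $v_l$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_l$. The variable $G_l=Nv_l^\top\Gamma v_l$ has mean $N\lambda_l$ and is a sum of independent terms in $[0,4J]$. The inequality $e^x\le1+2x$ on $[0,1]$ gives $\E e^{G_l/(4J)}\le e^{2N\lambda_l/(4J)}$. Hence $\Pr(G_l>2N\lambda_l+r/(8J))\le e^{-r/(32J^2)}$. A positive semidefinite $J\times J$ matrix is dominated by $J$ times its diagonal. The event
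\[
\mathcal G=\{N\Gamma\preceq2JN\Sigma+(r/8)\Id\}
\]
therefore has probability at least $1-Ce^{-cr}$. The last integral in \eqref{eq:nu} is always at most $C(\|x_0\|+\sqrt N)$. By Cauchy--Schwarz, $\mathcal G^c$ contributes at most $Ce^{-cr}/\sqrt N$ to \eqref{eq:nu}.

\smallskip\noindent\emph{2. The transform of $\nu$.}
Fix a pilot in $\mathcal G$ and put $\Omega=(N\Sigma+\Id)^{1/2}$. We have
\[
\hat\nu(t)=\E[e^{\ii\langle t,Z\rangle}]\,\hat K(t)\,(\hat K(Qt)-1).
\]
If this is nonzero, then $\|t\|^2\le1/J$ and $Nt^\top\Gamma t\ge r/(4J)$. On $\mathcal G$ these imply $Nt^\top\Sigma t\ge r/(16J^2)$. For such $t$ we also have $|\langle t,Y_1-Y_2\rangle|\le1$, so the characteristic function of $P$ satisfies
\[
|\varphi(t)|^2=\E\cos\langle t,Y_1-Y_2\rangle\le1-t^\top\Sigma t/2.
\]
At least $N/4$ tasks enter $Z$ exactly once. Thus $|\hat\nu(t)|\le e^{-Nt^\top\Sigma t/16}$ wherever $\hat\nu(t)\ne0$, and so
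\[
|\hat\nu(t)|\le Ce^{-cr}e^{-\|\Omega t\|^2/32}\qquad\text{for all }t.
\]

\noindent\emph{3. Total variation.}
Let $\nu'$ be the image of $\nu$ under $\Omega^{-1}$. By step 2 and Fourier inversion, it has a density bounded by $Ce^{-c_1r}$ for some $c_1=c_1(J)>0$. Also $\int(1+\|y\|^2)\,|\nu'|(dy)\le C$, because $\mathrm{Cov}(Z)\preceq2\Omega^2$, $\Id\preceq\Omega^2$, and $Q^2\preceq2J\Omega^2$ on $\mathcal G$. Splitting at radius $R\ge1$ gives
\[
\int(1+\|y\|)\,|\nu'|(dy)\le CR^{J+1}e^{-c_1r}+C/R.
\]
Take $R=e^{c_1r/(J+2)}$. Since $\|\Omega\|\le C\sqrt N$, the last integral in \eqref{eq:nu} is at most $Ce^{-cr}(\|x_0\|+\sqrt N)$ on $\mathcal G$. As $\E\|x_0\|\le C\sqrt N$, the lemma follows.
\end{proof}

\subsection{Moments of the adjusted scores}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bias bounds follow from Lemmas~\ref{lem:diff}, \ref{lem:bias}, and~\ref{lem:filter} together with $\sum_j|\alpha_j|\le2$. For the moment bounds, \eqref{eq:f} and Hoeffding's inequality give
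\begin{equation}\label{eq:fmoment}
\E f(S^*)^2=O(\log J/N)\qquad(0\le j\le j_1)
\end{equation}
with an absolute constant. The case $j=0$ lets us replace the target by $\tau_{(k)}$. By \eqref{eq:weights} and Minkowski's inequality, it then suffices to treat the average of $B$ draws at a single $j\in[j_0,j_1]$.

\smallskip\noindent\emph{1. Single draws and Monte Carlo error.}
Given $S^*$, the variable $X_j$ has mean $\tau_{(k)}+f(S^*)$ and variance at most $1/(4j)\le18r^2/N$. With \eqref{eq:fmoment}, this proves the second bound in \eqref{eq:explicit}. For any $x$ we have $|\bar Y^D_{\pi_x(k)}-\tau_{(k)}|\le\|\bar Y^D-\tau\|+|f(x)|$. Applying this to the three terms in \eqref{eq:filter} gives $\E(\tilde X_j-\tau_{(k)})^2\le Cr^2/N$. In either scheme, an average of $B\ge r^2$ draws is therefore within $C/\sqrt N$ of its conditional mean in $L^2$.

\smallskip\noindent\emph{2. The conditional mean.}
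For a signed measure $\xi$, put
\[
A(\xi)=\E_*\int\langle\bar Y^D-\tau,h(S^*+z)\rangle\,\xi(dz).
\]
Then
\[
\E_*\tilde X_j-\tau_{(k)}=\E_*\int f(S^*+z)\,\kappa(dz)+A(\kappa),
\]
and the same identity holds for $X_j$ with $\delta_0$ in place of $\kappa$. The first term has $L^2$ norm at most $C/\sqrt N$, by \eqref{eq:f} and \eqref{eq:kappa}. We must bound $A$. Below, $\xi$ depends only on the pilot and has total variation at most $C$. In the unfiltered scheme the pilot is empty.

\smallskip\noindent\emph{3. An exchange argument and the mean absolute error.}
Draw $I$ uniformly from $D$. We may replace $\bar Y^D$ by $Y_I$ in $A(\xi)$. Draw $I'$ uniformly from the pool, independently, and let $S^{**}$ be the total obtained by exchanging the multiplicities of tasks $I$ and $I'$. Then $\|S^{**}-S^*\|_\infty\le2$.

The multiplicities on the pool are an arrangement of $j$ zeros, $j$ twos, and ones elsewhere. Given $I$, the original arrangement is uniform among those with a zero at $I$. Every arrangement arises after the exchange from exactly $j$ choices of the original arrangement and $I'$, one for each of its zeros. So the new arrangement is uniform and independent of $I$. Since $I$ is marginally uniform on the pool,
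\[
\Bigl|\E_*\int\langle Y_I-\tau,h(S^{**}+z)\rangle\,\xi(dz)\Bigr|\le C\|\bar Y^{\rm pool}-\tau\|,
\]
where $\bar Y^{\rm pool}$ is the mean over the pool. Applying \eqref{eq:flip} to $S^*+z$ and $S^{**}+z$ yields
\begin{equation}\label{eq:A}
|A(\xi)|\le C\|\bar Y^{\rm pool}-\tau\|+\sum_{a<b}\E_*\bigl[|Y_{I,ab}-\tau_{ab}|\,q_{ab}\bigr],\qquad q_{ab}=|\xi|\{z:|S^*_{ab}+z_{ab}|\le4\}.
\end{equation}
The first term has $L^2$ norm at most $C/\sqrt N$. Pairs with $\sigma_{ab}=0$ contribute nothing, so we ignore them. Unconditionally, $Y_I$ has law $P$ and is independent of $S^*$ and the pilot jointly. Lemma~\ref{lem:ball} gives
\begin{equation}\label{eq:q}
\sigma_{ab}\,\E[q_{ab}\mid\text{pilot}]\le C/\sqrt N.
\end{equation}
Hence $\E|A(\xi)|\le C/\sqrt N$. Taking $\xi=\delta_0$ and $\xi=\kappa$ completes the proof of \eqref{eq:main}.

\smallskip\noindent\emph{4. The smooth part of the filter.}
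Write $A(\kappa)=A(\rho*\eta)+A(\delta_0-\rho)$, and apply \eqref{eq:A} with $\xi=\rho*\eta$. Let $\gamma_{ab}^2=(\mathbf e_a-\mathbf e_b)^\top\Gamma(\mathbf e_a-\mathbf e_b)$, so that $\|Q(\mathbf e_a-\mathbf e_b)\|=\gamma_{ab}\sqrt{N/r}$. Because $K$ is a Schwartz function, the projections of $|K|$ onto unit vectors have uniformly bounded densities. It follows that
\[
q_{ab}\le C\min\Bigl\{1,\frac{\sqrt r}{\gamma_{ab}\sqrt N}\Bigr\}.
\]
The variable $\gamma_{ab}^2$ is an average of $n_0$ independent terms in $[0,2]$ with mean $\sigma_{ab}^2$. By Chebyshev's inequality,
\[
\Pr(\gamma_{ab}^2<\sigma_{ab}^2/2)\le\min\Bigl\{1,\frac8{n_0\sigma_{ab}^2}\Bigr\}\le\frac C{\sigma_{ab}\sqrt N}.
\]
By Jensen's inequality, independence, and \eqref{eq:q}, the term of \eqref{eq:A} for the pair $a,b$ has second moment at most
\[
\sigma_{ab}^2\,\E q_{ab}^2\le\frac{C\sigma_{ab}}{\sqrt N}\,\E\min\Bigl\{1,\frac{\sqrt r}{\gamma_{ab}\sqrt N}\Bigr\}\le\frac{C\sqrt r}N.
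\]
Thus $\E A(\rho*\eta)^2\le C\sqrt r/N$.

\smallskip\noindent\emph{5. The remaining part.}
Since $\rho$ has total mass 1,
\[
A(\delta_0-\rho)=\E_*\int\langle\bar Y^D-\tau,h(S^*)-h(S^*+z)\rangle K(z)\,dz.
\]
Use \eqref{eq:flip}, Cauchy--Schwarz, the independence of $\bar Y^D$ and $S^*$, and Lemma~\ref{lem:ball} to obtain
\[
\E A(\delta_0-\rho)^2\le C\sum_{a<b}\frac{\sigma_{ab}^2}j\int\Pr(|S^*_{ab}|\le2\|z\|_\infty)\,|K(z)|\,dz\le\frac C{j\sqrt N}\le\frac{Cr^2}{N^{3/2}}.
\]
Steps 1, 2, 4, and 5 give \eqref{eq:mse}.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{1. Upper bounds.}
For (a), take $r=\lceil C_1L\rceil$, with $C_1=C_1(J)$ so large that \eqref{eq:main} gives $\Bias(\tilde T_r)\le e^{-L}/\sqrt N$ for all $L\ge1$. If $L\le N^{1/3}$ and $N\ge N_0(J)$, then $r\le\sqrt N/6$ and $r^2N^{-3/2}\le C\sqrt r/N$. Now apply \eqref{eq:mse}.

For (b), take $s=j_1$ and $T=\sum_{j=1}^s(-1)^{j-1}\binom sjX_j$. By \eqref{eq:diff},
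\[
|\E T-\theta_0|=|\Delta^s\theta_0|\le\Lambda_N\Bigl(\frac{4s}{N-s}\Bigr)^s\le2^{-s}\Lambda_N.
\]

\noindent\emph{2. Reduction to polynomials.}
In the rest of this proof all constants are absolute. Work in the example of Appendix~\ref{app:toy}, and write $g=g_N$. Given an adjusted score $T$, let $T'=\pm(2\E[T\mid\varepsilon]-1)$, with the sign in \eqref{eq:toy}. The target is constant at $u=0$, so
\begin{equation}\label{eq:reduce}
\max_{|u|\le1}|\E_uT'-ug(u)|\le2\Bias(T),\qquad\Var_0(T')\le4\MSE(T).
\end{equation}
Expand $T'=\sum_A\hat T'(A)\prod_{i\in A}\varepsilon_i$. Then $\E_uT'=\sum_{\ell=0}^Nt_\ell u^\ell$, where $t_\ell=\sum_{|A|=\ell}\hat T'(A)$. Similarly write $g(u)=\sum_\ell\hat g_\ell u^\ell$. Parseval's identity and Cauchy--Schwarz, applied to $T'$ and to $s_N$, give
\begin{equation}\label{eq:parseval}
\Var_0(T')\ge\sum_{\ell=1}^Nt_\ell^2\Big/\binom N\ell,\qquad\hat g_\ell^2\le\binom N\ell.
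\end{equation}
Let $n=\lfloor(N-1)/2\rfloor$. Differentiating the binomial tail gives
\begin{equation}\label{eq:gprime}
g'(u)=\beta_N(1-u^2)^n(1-u)^{N-1-2n},\qquad\beta_N=N2^{1-N}\binom{N-1}n\ge c\sqrt N,
\end{equation}
where $N-1-2n\in\{0,1\}$.

In particular, $ug(u)-\E_uT'$ has degree $N+1$ and leading coefficient $\pm\beta_N/N$. By Chebyshev's theorem its maximum modulus on $[-1,1]$ is at least $2^{-N}\beta_N/N$. This proves the lower bound in (b).

\smallskip\noindent\emph{3. Small bias fixes the low-order coefficients.}
Suppose $\Bias(T)\le e^{-L}/\sqrt N$ with $1\le L\le N$, and put $v=N\Var_0(T')$. We must show $v\ge c\sqrt L$, so we may assume $v\le L$. Let $d=\lfloor L\rfloor$ and
\[
\psi(u)=\sum_\ell\psi_\ell u^\ell=\sqrt N\,(\E_uT'-ug(u)).
\]
By \eqref{eq:reduce}, $|\psi|\le2e^{-d}$ on $[-1,1]$. For $\ell>d$, \eqref{eq:parseval} gives
\[
|\psi_\ell|\le\sqrt{L\binom N\ell}+\sqrt{N\binom N{\ell-1}}\le2\sqrt\ell\,\Bigl(\frac{eN}\ell\Bigr)^{\ell/2}.
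\]
Set $R=e^{-2}\sqrt{d/N}\le1$. Then $\sum_{\ell>d}|\psi_\ell|R^\ell\le\sum_{\ell>d}2\sqrt\ell\,e^{-3\ell/2}\le Ce^{-d}$. The truncation of $\psi$ to degree $d$ is therefore bounded by $Ce^{-d}$ on $[-R,R]$. Apply \eqref{eq:bernstein} to it after rescaling, and use Cauchy's estimate on the circle of radius $R\ell/d$. For $1\le\ell\le d$ this gives $|\psi_\ell|\le Ce^{-d}(ed/(R\ell))^\ell$. Since $\binom N\ell\ge(N/\ell)^\ell$,
\begin{equation}\label{eq:low}
|\psi_\ell|\binom N\ell^{-1/2}\le Ce^{-d}\Bigl(\frac{e^6d}\ell\Bigr)^{\ell/2}\le Ce^{-d/2}\qquad(1\le\ell\le d/10).
\end{equation}
The last step holds because the middle expression increases in $\ell$ on this range and $(6+\log10)/20<1/2$.

\smallskip\noindent\emph{4. Variance carried by these coefficients.}
Let $i\ge0$ with $2i+2\le d/10$. By \eqref{eq:gprime}, $|\hat g_{2i+1}|=\beta_N\binom ni/(2i+1)$. Also
\[
\binom N{2i+2}\le\binom{2n+2}{2i+2}\le\frac{N(N+1)}{(2i+1)^2}\binom{2n}{2i}.
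\]
Hence
\begin{equation}\label{eq:level}
\frac{N\hat g_{2i+1}^2}{\binom N{2i+2}}\ge\frac{\beta_N^2}{N+1}\cdot\frac{\binom ni^2}{\binom{2n}{2i}}\ge\frac c{\sqrt{i+1}}.
\end{equation}
Indeed, $\binom ni^2/\binom{2n}{2i}$ is the largest point probability of a hypergeometric law with variance at most $i/2$. By Chebyshev's inequality it is at least $1/(4\sqrt i+2)$.

We have $\sqrt Nt_\ell=\sqrt N\hat g_{\ell-1}+\psi_\ell$. Combining \eqref{eq:parseval}, \eqref{eq:low}, and \eqref{eq:level} by the triangle inequality in $\ell^2$ gives, for $d\ge20$,
\[
\sqrt v\ge cd^{1/4}-C\sqrt d\,e^{-d/2}.
\]
Thus $v\ge c\sqrt L$ once $L$ exceeds an absolute constant $L_0$.

\smallskip\noindent\emph{5. Bounded $L$.}
Let $1\le L\le L_0$, $N\ge16$, and $u=4/\sqrt N$. Hoeffding's inequality gives $g(u)\ge1-2e^{-8}$. By \eqref{eq:reduce}, $\E_uT'-\E_0T'\ge(4-8e^{-8}-4/e)/\sqrt N\ge2/\sqrt N$. The likelihood ratio of $u$ to $0$ has second moment $(1+u^2)^N\le e^{16}$. Cauchy--Schwarz then gives $v\ge4e^{-16}$, which completes the proof of (a).
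\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
Scores in $[0,1]$ have variance at most $1/4$. So $\E\|\hat\tau-\tau\|^2$ and $(m/N)\E\|\hat\tau^*-\hat\tau\|^2$ are both at most $J/(4N)$, and $\MSE(T^{\rm boot})\le J/N$. This gives the upper bound in (a). Choose $L=L(J)\ge1$ with $c_0\sqrt L>J$. For $N\ge\max\{16,L\}$, Theorem~\ref{thm:price}(a) forces $\Bias(T^{\rm boot})>e^{-L}/\sqrt N$.

For (b), compute $\tilde T_r$ with $B\ge r^2$, and let $R=\tilde T_r-T^{\rm boot}$ and $\lambda=\sqrt{r/N}$. Then $\E|R|\le C/\sqrt N$. If $|R|\ge\lambda$, set $R'=R$. Otherwise set $R'=\lambda\sgn R$ with probability $|R|/\lambda$ and $R'=0$ with the remaining probability. We have
\[
\E R'=\E R,\qquad\E|R'|=\E|R|,\qquad\E R'^2\le\E R^2+\lambda\E|R|,\qquad\Pr(R'\ne0)\le\E|R|/\lambda.
\]
By Theorem~\ref{thm:upper}, $T^\dagger=T^{\rm boot}+R'$ has all the stated properties.
\end{proof}

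\section{Further Related Work}\label{app:related}

\paragraph{Estimation after selection.}
Estimators that trade bias against risk for a selected normal mean go back to \citet{putter1968} and \citet{dahiya1974}. \citet{berman2026} distinguish the selected mean from the best population mean and compare corrections for both by simulation. \citet{viakhirev2026} find sharp constants for the bias of the uncorrected maximum and of cross-validation, measured against the best population mean. \citet{hirano2012} prove impossibility results for nondifferentiable targets such as that maximum, and \citet{derumigny2020} give general lower bounds on bias--variance trade-offs. Perturbation methods reduce in-sample optimism when the data are Gaussian or approximately Gaussian \citep{gupta2021,oliveira2021}. The residuals obtained here can be far smaller than the error of a normal approximation.

\paragraph{Origins of the tools.}
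Evaluation on observations omitted from a resample is due to \citet{efron1983}, and dropping one unit while doubling another is familiar from half-sample replication \citep{mccarthy1969}. Our extrapolation is in the spirit of the generalized jackknife \citep{schucany1971} and simulation-extrapolation \citep{cook1994}. Lemma~\ref{lem:weights} is a grid argument of the type used by \citet{ehlich1964}. The reduction to integer coefficients in Lemma~\ref{lem:diff} is the classical one for threshold functions \citep{muroga1961}, and $K$ is a flat-top kernel \citep{politis1999}. The first inequality in \eqref{eq:parseval} is the bound of \citet{bhatt1946} for the binomial family, and \eqref{eq:level} reflects the known Fourier spectrum of the majority function \citep{odonnell2014}. The lower bound in Theorem~\ref{thm:price}(b) makes the polynomial-degree argument of \citet{shah2026} quantitative.

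\end{document}
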